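# Arrow-Type Theorems for Arbitrary Forbidden Patterns of Social Preference

Claude

*Autonomous unpublished manuscript*

## Abstract

Arrow's Impossibility Theorem derives a dictator from the exclusion of preference cycles, and Livson and Prokopenko showed that it is enough to exclude cycles through all the alternatives. We study what follows when an arbitrary pattern of social preferences is excluded, assuming Unrestricted Domain and Independence of Irrelevant Alternatives. Our conclusions concern strict profiles, and no bound depends on the number of individuals.

If a neutral rule without social indifference omits even one tournament on $h$ alternatives, then at most $h-2$ individuals can force the outcome of every comparison. Our main theorem assumes neither neutrality, monotonicity nor Unanimity, and allows social indifference. Suppose that one tournament and one acyclic relation on $h$ alternatives occur sufficiently rarely under uniformly random ballots. Given enough alternatives, there is then a subset of any prescribed size on which a single junta of $O(h\log(h/\varepsilon))$ individuals determines each comparison with probability at least $1-\varepsilon$. For fixed $\varepsilon<1/4$, this size is optimal up to the logarithm. If only a tournament is excluded, a bounded junta holds an approximate veto on such a subset. This identifies exactly which hereditary rationality conditions force each kind of junta.

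## 1 Introduction

Arrow's Impossibility Theorem [1] shows that Unrestricted Domain, Unanimity and Independence of Irrelevant Alternatives (IIA) leave a choice between dictatorship and intransitivity. Building on D'Antoni [2], Livson and Prokopenko [3] treat the theorem as a recipe for constructing Condorcet's Paradox. They show that every non-dictatorial rule with these properties produces a preference cycle through all the alternatives.

Thus a requirement much weaker than transitivity still concentrates power. The conclusion of [3] points to other relaxations of transitivity, such as those of Gibbard [4] and of Blair and Pollak [5]. We consider all hereditary relaxations together. A condition that is unaffected by renaming alternatives, and is inherited by subsets, is a list of forbidden patterns. The list may be very permissive: it could consist of one arbitrary tournament on a thousand alternatives. Informally, we prove the following.

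**Formulation 1.** Under Unrestricted Domain and IIA, and given enough alternatives, either every tournament of a given size occurs, or a bounded group holds an approximate veto on a large set of alternatives. If some acyclic relation is also missing, a small group approximately determines the social preference on such a set.

There are three results.

1. **Decisive coalitions (Theorem 4.1.1).** Suppose a neutral rule without social indifference omits a tournament that becomes transitive when $k$ alternatives are deleted. Then at most $k$ individuals can force every comparison on strict profiles. For such rules, the three-cycle of Arrow's theorem and the total cycle of [3] both correspond to $k=1$.

2. **Decay of power (Theorem 4.2.4).** Suppose a neutral rule omits a tournament and an acyclic relation on $h$ alternatives. Then its $j$th most powerful individual has Banzhaf power at most $6\cdot2^{-j/(6h)}$.

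3. **Juntas without neutrality (Theorem 4.3.1).** This is Formulation 1 in full. The determining group has $O(h\log(h/\varepsilon))$ members, where $\varepsilon$ is the error probability under uniformly random votes. The patterns need only be sufficiently rare. Both kinds of forbidden pattern are needed (Corollary 4.4.1).

The key construction is a family of profiles in which one pivotal individual settles all the comparisons between an alternative and its successors. Each pivot therefore produces a whole row of an arbitrary pattern. An inequality on shattered sets shows that enough compatible pivots exist unless power decays exponentially.

## 2 Background

### 2.1 Arrow's Impossibility Theorem and Weaker Forms of Rationality

The classical results treat one rationality condition at a time, under Unrestricted Domain, Unanimity and IIA. Transitivity gives a dictator [1]. Transitivity of strict preference gives an oligarchy [4]. Acyclicity of strict preference gives an individual with a veto on many pairs, provided there are at least four alternatives and more alternatives than individuals [5].

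Quantitative versions of Arrow's theorem, due to Kalai [6], Mossel [7] and Keller [8], assume only that cycles on three alternatives are rare. For their particular conditions, these classical and quantitative results give more specific conclusions than ours. Our subject is what remains true for an arbitrary condition.

### 2.2 McGarvey's Theorem and Social Indeterminacy

McGarvey [9] extended Condorcet's Paradox by showing that majority voting produces every tournament. Stearns [10] and Erdős and Moser [11] showed that the number of voters required for $h$ alternatives has order $h/\log h$.

The closest predecessor of this paper is Kalai's theorem on social indeterminacy [12]; see also [13]. It concerns neutral, monotone rules without social indifference. If such a rule omits a tournament on $h$ alternatives, then some individual has Shapley–Shubik index at least a positive constant depending on $h$. The proof uses threshold phenomena.

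Kalai's theorem finds one individual with some power, and leaves open whether a bounded group controls the outcome. Our theorems establish such control without monotonicity, and the main theorem also dispenses with the other two restrictions. Note 4.1.2 recovers Kalai's theorem.

### 2.3 Methods and Cited Results

Our use of pivotal individuals descends from Barberà [14]. Building a tournament one alternative at a time goes back, for majority voting, to Stearns [10]. Lemma 4.2.3 is a biased form of the Sauer–Shelah–Pajor inequality [15]. Obtaining juntas by combining regularity with a correlation theorem is an established method; compare [16, 17].

Sections 4.1 and 4.2 are elementary. Section 4.3 uses Ramsey's theorem and the two results below. For $f:\{\pm1\}^n\to\mathbb R$, write $\hat f(S)=\mathbb E[f(x)\prod_{i\in S}x_i]$, with $x$ uniform.

**Theorem 2.3.1 (Hązła, Holenstein and Mossel [18, Theorem 3.3]).** Let $\mathcal P$ be a distribution on $\{\pm1\}^H$ with uniform marginals, in which no coordinate is a function of the others. For each $\mu\in(0,1]$ there are $d\in\mathbb N$ and $\gamma,c>0$ with the following property, for every $n$.

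Let $X^1,\dots,X^H\in\{\pm1\}^n$ be random vectors whose $n$ coordinate tuples are independent with law $\mathcal P$. Suppose that each $f_j:\{\pm1\}^n\to[0,1]$ has mean at least $\mu$, and that $|\hat f_j(S)|\le\gamma$ whenever $0<|S|\le d$. Then
$$\mathbb E\prod_{j=1}^H f_j(X^j)\ge c.$$

The hypothesis on $\mathcal P$ is the binary case of the condition $\rho(\mathcal P)<1$ in [18]. The statement there prescribes the means exactly, and scaling the functions down gives the form above. It extends Mossel's theorem for functions with small influences [19].

**Theorem 2.3.2 (Erdős and Rado [20]).** For every $M'$ there is an $M$ with the following property. For any colouring $v$ of the pairs of an ordered set of size at least $M$, there are a subset of size $M'$ and a map $\pi$ among
$$e\mapsto\emptyset,\qquad e\mapsto\{\min e\},\qquad e\mapsto\{\max e\},\qquad e\mapsto e,$$
such that pairs in the subset satisfy $v(e)=v(e')$ if and only if $\pi(e)=\pi(e')$.

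## 3 Framework

### 3.1 Social Welfare Functions

The alternatives are $[m]=\{1,\dots,m\}$, indexed arbitrarily, and the individuals are $[N]$. A **rule** is a social welfare function that satisfies Unrestricted Domain and IIA. That is, it assigns a complete relation to every profile of weak orders, and its verdict on a pair depends only on the individual preferences on that pair.

We use only strict profiles. The votes on an ordered pair $(a,b)$ form a vector $x^{ab}\in\{\pm1\}^N$, where $x^{ab}_i=1$ means that $i$ prefers $a$. As in [3], a rule has ternary **pairwise comparison functions**
$$s_{ab}:\{\pm1\}^N\to\{1,0,-1\},\qquad s_{ba}(x)=-s_{ab}(-x).$$
The three values mean $a\succ b$, $a\sim b$ and $b\succ a$. Conversely, any such functions define a rule, by breaking individual indifferences according to the indexing.

**Definition 3.1.1.** A rule is:

- **neutral** if all the $s_{ab}$ equal one function $s$, which then satisfies $s(-x)=-s(x)$;
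- **tie-free** if no $s_{ab}$ takes the value $0$;
- **monotone** if every $s_{ab}$ is non-decreasing in each coordinate.

It satisfies **Unanimity** if $s_{ab}(1,\dots,1)=1$ for every ordered pair.

The first two properties are called Strict Neutrality and Strictness Preservation in [3].

Unless stated otherwise, a random profile consists of independent, uniformly random strict orders. Each $x^{ab}$ is then uniform on $\{\pm1\}^N$. We write $x_J$ for the restriction of $x$ to $J$, and $x^{i\to u}$ for $x$ with its $i$th coordinate set to $u$.

**Definition 3.1.2.** The **Banzhaf power** of individual $i$ in a function $s$ is
$$\beta_i=\Pr[s(x^{i\to1})\ne s(x^{i\to-1})].$$

### 3.2 Patterns

**Definition 3.2.1.** A **pattern** on $h$ alternatives is a complete relation on $[h]$, written as an array $R=(R_{ab})_{a<b}$ with entries in $\{1,0,-1\}$. It is **$V$-valued** if all its entries lie in $V$. It is a **tournament** if it is $\{1,-1\}$-valued, and **acyclic** if it has no cycle of strict preferences.

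**Definition 3.2.2.** Let $m\ge h$. A rule **$\delta$-omits** $R$ if, for every ordered $h$-tuple of distinct alternatives, the social relation on that tuple equals $R$ with probability at most $\delta$. It **omits** $R$ if this holds with $\delta=0$.

These properties are unchanged by relabelling $R$, and they pass to any larger pattern containing $R$. We always take $h\ge3$ and write $H=\binom h2$.

**Example 3.2.3.** Transitivity of strict preference forbids the tournament $a\succ b\succ c\succ a$. It also forbids the acyclic pattern $a\succ b\succ c\sim a$. Acyclicity forbids the first of these, but forbids no acyclic pattern. Every tie-free rule omits the acyclic pattern of complete indifference.

**Note 3.2.4.** An acyclic pattern can be labelled so that every strict preference favours the smaller index, or so that every one favours the larger index. Hence a rule that $\delta$-omits a tournament and an acyclic pattern $\delta$-omits a $V$-valued pattern for each of the three two-element sets $V\subset\{1,0,-1\}$.

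### 3.3 Nested Profiles

**Definition 3.3.1.** Take vectors $r^1,\dots,r^h\in\{\pm1\}^N$, and assign to each individual at most one alternative in $[h]$, called their **centre**. In the resulting **nested profile**, individual $i$ ranks $[h]$ by the utilities
$$U_i(a)=\begin{cases}0&\text{if $a$ is the centre of $i$,}\\ (h+1-a)\,r^a_i&\text{otherwise.}\end{cases}$$

**Lemma 3.3.2.** A nested profile is strict, and for $a<b$,
$$x^{ab}_i=\begin{cases}-r^b_i&\text{if $a$ is the centre of $i$,}\\ r^a_i&\text{otherwise.}\end{cases}\tag{1}$$

*Proof.* Each individual's utilities have distinct absolute values. If $a$ is the centre of $i$, then $U_i(a)-U_i(b)=-U_i(b)$. Otherwise $|U_i(a)|>|U_i(b)|$, so the difference has the sign of $U_i(a)$. ∎

**Example 3.3.3.** Let $r^1=(1,1,-1)$, $r^2=(-1,1,1)$ and $r^3=(1,-1,1)$. The centres below give Condorcet's profile.

| Individual | Centre | Utilities of $1,2,3$ | Ranking |
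|---|---|---|---|
| 1 | 1 | $0,-2,1$ | $3\succ1\succ2$ |
| 2 | 2 | $3,0,-1$ | $1\succ2\succ3$ |
| 3 | none | $-3,2,1$ | $2\succ3\succ1$ |

## 4 Results

### 4.1 Decisive Coalitions

**Theorem 4.1.1.** Let $T$ be a tournament on $h$ alternatives that becomes transitive after deleting $k$ of them. One can always take $k\le h-2$. If a neutral, tie-free rule omits $T$, then there are $J\subseteq[N]$ with $|J|\le k$ and $u\in\{\pm1\}^J$ such that
$$x_J=u\implies s(x)=1,\qquad x_J=-u\implies s(x)=-1.$$
If the rule is monotone, one can take $u=(1,\dots,1)$.

*Proof.* Suppose there are no such $J$ and $u$. Since $s$ is odd, it then remains non-constant whenever at most $k$ coordinates are fixed. Label $T$ so that $T_{ab}=1$ for $k<a<b$.

We choose vectors $r^1,\dots,r^h$ in order, together with distinct individuals $i_1,\dots,i_k$. For $a\le k$, we arrange that changing coordinate $i_a$ of $r^a$ changes the value of $s$. For each $b>a$ there is then a sign $u_{ab}$ with
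$$s\big((r^a)^{i_a\to u_{ab}}\big)=T_{ab}.\tag{2}$$

At step $b$, consider the subcube
$$Q_b=\{x:\ x_{i_a}=-u_{ab}\text{ for all }a\le\min(b-1,k)\}.$$
At most $k$ coordinates are fixed, so $s$ takes both values on $Q_b$.

- If $b\le k$, choose an edge of $Q_b$ along which $s$ changes. Let $r^b$ be an endpoint and $i_b$ its direction. This direction is free in $Q_b$, so it differs from $i_1,\dots,i_{b-1}$.
- If $b>k$, choose $r^b\in Q_b$ with $s(r^b)=1$.

Form the nested profile in which $i_a$ has centre $a$ for $a\le k$, and nobody else has a centre. Let $a<b$. If $a\le k$, then (1) gives $x^{ab}=(r^a)^{i_a\to u_{ab}}$, so the outcome is $T_{ab}$ by (2). If $a>k$, then $x^{ab}=r^a$, and the outcome is $1=T_{ab}$. The rule therefore produces $T$, a contradiction.

For a monotone rule, raising the entries of $u$ to $1$ preserves the first implication. The second follows by oddness. ∎

**Note 4.1.2.** Let $T$ be a strict order with the comparison between its first and last alternatives reversed. Then $T$ has a cycle through all its alternatives, and $k=1$. Under Unanimity, the theorem gives a dictator on strict profiles. This is the conclusion of [1] and [3] for neutral, tie-free rules on strict profiles.

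Kalai's theorem also follows. For a monotone rule, the Shapley–Shubik index of $i$ is the integral over $q\in[0,1]$ of the probability that $i$ is pivotal, when the others vote $1$ independently with probability $q$. Whatever the votes outside $J$, some member of $J$ is pivotal at some configuration of the other members' votes. Hence the indices of the members of $J$ sum to at least
$$\int_0^1\min(q,1-q)^{k-1}\,dq=2^{1-k}/k.$$

### 4.2 The Decay of Voting Power

A coalition that can force the outcome may seldom cast the votes needed to do so. We now show that a small group determines the outcome on almost all votes, and we allow social indifference. For later use, we work with an arbitrary function $s:\{\pm1\}^N\to\{1,0,-1\}$, which need not be odd.

**Definition 4.2.1.** The function $s$ **realises** a pattern $R$ if some strict profile on $[h]$ has $s(x^{ab})=R_{ab}$ for all $a<b$. It is **$h$-constrained** if, for each two-element set $V\subset\{1,0,-1\}$, it fails to realise some $V$-valued pattern on $h$ alternatives.

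A set $P\subseteq\{\pm1\}^N$ **shatters** $I\subseteq[N]$ if every vector in $\{\pm1\}^I$ is the restriction of a member of $P$. Put
$$P_i^V=\big\{x:\ \{s(x^{i\to1}),s(x^{i\to-1})\}=V\big\}.$$
A **$V$-chain** is a sequence of distinct individuals $i_1,\dots,i_k$ such that $P^V_{i_b}$ shatters $\{i_1,\dots,i_{b-1}\}$ for every $b$.

**Lemma 4.2.2.** If there is a $V$-chain of length $h-1$, then $s$ realises every $V$-valued pattern on $h$ alternatives.

*Proof.* Let $R$ be such a pattern. We choose $r^1,\dots,r^h$ in order, with $r^a\in P^V_{i_a}$ for $a<h$. Once $r^a$ is chosen, let $u_{ab}$ be the sign satisfying $s((r^a)^{i_a\to u_{ab}})=R_{ab}$, for each $b>a$.

At step $b$ we require $r^b_{i_a}=-u_{ab}$ for all $a<b$. If $b<h$, the shattering property lets us meet this requirement inside $P^V_{i_b}$. If $b=h$, there is no further requirement.

Give $i_a$ centre $a$, and give nobody else a centre. By (1), the nested profile realises $R$. ∎

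Long chains are found by the following lemma, proved in Appendix A.

**Lemma 4.2.3.** Let $P\subseteq\{\pm1\}^n$ have density $\beta$, and let $0<t\le1/2$. Let $I$ contain each coordinate independently with probability $t$. Then
$$\Pr[P\text{ shatters }I]\ge\beta^{\theta},\qquad\text{where }\theta=\log_2\frac1{1-t}.$$

**Theorem 4.2.4.** Let $s$ be $h$-constrained. In particular, $s$ may be the comparison function of a neutral rule that omits a tournament and an acyclic pattern on $h$ alternatives. Then
$$\sum_{i:\,\beta_i>0}\frac1{\log_2(6/\beta_i)}\le6(h-2).\tag{3}$$
Consequently:

1. The $j$th largest Banzhaf power is at most $6\cdot2^{-j/(6h)}$.
2. For every $\varepsilon\in(0,1)$, there is a function of at most $\lceil6h\log_2(26h/\varepsilon)\rceil$ coordinates that agrees with $s$ with probability at least $1-\varepsilon$.

*Proof.* The statement about neutral rules follows from Note 3.2.4.

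Fix $V$, and let $\beta_i^V$ be the density of $P_i^V$. Give the individuals independent uniform times $t_i\in[0,1]$. Call $i$ *good* if $P_i^V$ shatters $\{j:t_j<t_i\}$. Every subset of a shattered set is shattered, so the good individuals, in order of time, form a $V$-chain. By Lemma 4.2.2, there are at most $h-2$ of them.

Suppose $\beta_i^V>0$, and put $L=\log_2(1/\beta_i^V)$. Membership of $P_i^V$ does not depend on coordinate $i$. Conditional on $t_i=t$, we may therefore apply Lemma 4.2.3 to the other $N-1$ coordinates. This gives
$$\Pr[i\text{ is good}]\ge\int_0^{1/2}(1-t)^L\,dt=\frac{1-2^{-L-1}}{L+1}\ge\frac1{2\log_2(2/\beta_i^V)}.$$
Taking the expected number of good individuals, we obtain
$$\sum_{i:\,\beta_i^V>0}\frac1{\log_2(2/\beta_i^V)}\le2(h-2).$$
Since $\beta_i=\sum_V\beta_i^V$, each $i$ has $\beta_i^V\ge\beta_i/3$ for some $V$. Summing over the three sets $V$ proves (3).

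Now order the individuals so that $\beta_1\ge\beta_2\ge\cdots$. If $\beta_j>0$, then (3) gives $j/\log_2(6/\beta_j)\le6h$. This is the first consequence.

For the second, resample the coordinates $j>K$ one at a time. The probability that $s$ changes is at most
$$\frac12\sum_{j>K}\beta_j\le3\int_K^\infty2^{-t/(6h)}\,dt\le26h\,2^{-K/(6h)}.$$
Some fixed choice of the resampled values does at least as well as this average, and it defines a function of the first $K$ coordinates. Take $K=\lceil6h\log_2(26h/\varepsilon)\rceil$, or use all the coordinates if there are fewer. ∎

### 4.3 Juntas Without Neutrality

In Arrow's setting, neutrality on strict profiles is a consequence of the axioms. An arbitrary forbidden pattern does not imply it, and different pairs may use unrelated comparison functions. We show that a single small junta nevertheless appears on a large set of alternatives.

**Theorem 4.3.1.** Let $h\ge3$ and $\varepsilon\in(0,1)$. There are $\delta>0$ and $K$, and for each $\ell\ge h$ there is an $m_0$, such that the following hold for every rule with at least $m_0$ alternatives and any number of individuals.

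**(a) Determining junta.** Suppose the rule $\delta$-omits a tournament and an acyclic pattern on $h$ alternatives. Then there are a set $B$ of $\ell$ alternatives, a set $J$ of individuals with
$$|J|\le\lceil6h\log_2(208h/\varepsilon)\rceil,$$
and a function $g:\{\pm1\}^J\to\{1,0,-1\}$ such that
$$\Pr[s_{ab}(x)\ne g(x_J)]\le\varepsilon\qquad\text{for all }a<b\text{ in }B.$$

**(b) Veto junta.** Suppose the rule $\delta$-omits a tournament on $h$ alternatives. Then there are a set $B$ of $\ell$ alternatives, a set $J$ of at most $K$ individuals, and a function $g:\{\pm1\}^J\to\{\pm1\}$ such that
$$\Pr[s_{ab}(x)=-g(x_J)]\le\varepsilon\qquad\text{for all }a<b\text{ in }B.$$

For neutral rules, both statements hold for every $m\ge h$, with $B=[m]$.

In (b), the junta's votes select one of the two alternatives, and society rarely has a strict preference for the other. In both parts $g$ may be constant, since imposed outcomes have not been excluded.

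The proof starts from the following lemma, which supplies an approximate form of neutrality. It is proved in Appendix A.

**Lemma 4.3.2.** Let $h\ge3$ and $\eta\in(0,1)$. There are $K$ and $\delta>0$, and for each $\ell\ge h$ there is an $m_0$, all independent of $N$, with the following property. Every rule on at least $m_0$ alternatives has a set $B$ of $\ell$ alternatives, a set $J$ of at most $K$ individuals, and probability vectors $p(z)=(p_v(z))_{v\in\{1,0,-1\}}$ for $z\in\{\pm1\}^J$, such that:

1. For all $a<b$ in $B$, and all $v$ and $z$,
$$\big|\Pr[s_{ab}(x)=v\mid x_J=z]-p_v(z)\big|\le\eta.$$
2. If $|V|=2$ and the rule $\delta$-omits a $V$-valued pattern on $h$ alternatives, then
$$\Pr_z[p_v(z)\ge\eta\text{ for both }v\in V]<\eta.$$

*Proof of Theorem 4.3.1.*

**Part (b).** Apply the lemma with $\eta=\varepsilon/3$. Choose $g(z)\in\{\pm1\}$ so that $p_{g(z)}(z)\ge p_{-g(z)}(z)$. By property 2, we have $p_{-g(z)}(z)<\eta$ outside a set of $z$ of probability less than $\eta$. Property 1 then gives $\Pr[s_{ab}=-g]\le3\eta$.

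**Part (a), step 1: a bounded junta at any accuracy.** By Note 3.2.4, property 2 applies to all three sets $V$. Outside a set of $z$ of probability at most $3\eta$, at most one entry of $p(z)$ is at least $\eta$. The largest entry is then at least $1-2\eta$. Let $g(z)$ index a largest entry. Property 1 gives
$$\Pr[s_{ab}(x)\ne g(x_J)]\le6\eta\qquad\text{for all }a<b\text{ in }B.\tag{4}$$
Here the bound on $|J|$ is very large. The remaining steps reduce it.

**Step 2: two accuracies.** Put $\alpha=\varepsilon/8$. Let $K_1,\delta_1$ be the constants for which (4) has error $\alpha$. Put
$$\alpha'=\min\{\alpha,\ 2^{-K_1}/(6H)\},$$
and let $K_2,\delta_2$ be the constants for error $\alpha'$. Take $\delta$ no larger than its value in part (b), with
$$\delta\le\min\{\delta_1,\ \delta_2,\ \tfrac13(h!)^{-K_1-K_2}\}.$$

Apply (4) with error $\alpha$, obtaining $J_1$, $g_1$ and a set of alternatives large enough for a second application. Inside that set, apply (4) with error $\alpha'$, obtaining $B$ of size $\ell$, $J_2$ and $g_2$. Enlarge $J_2$ to contain $J_1$, so that $|J_2|\le K_1+K_2$.

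Relabel the first $h$ members of $B$ as $1,\dots,h$. Write $x_{J_2}=(u,y)$, where $u=x_{J_1}$, and define
$$X(y)=\Pr_u[g_2(u,y)\ne g_1(u)],$$
$$Y(y)=\sum_{a<b\le h}\ \sum_u\Pr[s_{ab}(x)\ne g_2(u,y)\mid x_{J_2}=(u,y)].$$
Both $g_1$ and $g_2$ approximate $s_{12}$, so $\mathbb EX\le2\alpha$. Also $\mathbb EY\le H2^{K_1}\alpha'\le1/6$. By Markov's inequality, some $y$ satisfies both $X(y)\le6\alpha$ and $Y(y)\le1/2$. Fix this $y$, and put $s(u)=g_2(u,y)$.

**Step 3: the function $s$ is $h$-constrained.** For a two-element set $V$, let $R$ be a $V$-valued pattern that the rule $\delta$-omits. Suppose $s$ realises $R$ at some profile of the individuals in $J_1$.

Let each $i\in J_2\setminus J_1$ rank $1\succ\dots\succ h$ if $y_i=1$, and in the reverse order otherwise. These individuals vote $y$ on every pair $a<b$.

The specified rankings of $[h]$ by $J_2$ have probability at least $(h!)^{-K_1-K_2}$. Conditional on them, a union bound shows that the social relation on $[h]$ is $R$ with probability at least $1-Y(y)\ge1/2$. Thus $R$ has probability greater than $\delta$, a contradiction.

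**Step 4: a small junta.** By Theorem 4.2.4, $s$ differs with probability at most $\alpha$ from a function $g$ of at most $\lceil6h\log_2(26h/\alpha)\rceil$ coordinates. For all $a<b$ in $B$,
$$\Pr[s_{ab}\ne g]\le\Pr[s_{ab}\ne g_1]+\Pr[g_1\ne s]+\Pr[s\ne g]\le8\alpha=\varepsilon.$$

**Neutral rules.** The comparison function of a neutral rule defines a rule on any number of alternatives, with the same distribution of patterns on $h$ alternatives. Apply the result to this rule on $m_0$ alternatives. The conclusion concerns the common comparison function, so it holds for every pair of the original rule. ∎

### 4.4 Further Insights into Collective Rationality

Let $\mathcal F$ be any family of patterns. A rule **obeys** $\mathcal F$ if it omits every member of $\mathcal F$ that has at most $m$ alternatives.

**Corollary 4.4.1.** Fix $\varepsilon\in(0,1/2)$. Consider the conclusions of Theorem 4.3.1, allowing any bounds on $|J|$ and $m_0$ that are independent of $N$.

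1. The veto conclusion holds for all rules obeying $\mathcal F$ if and only if $\mathcal F$ contains a tournament.
2. The determining conclusion holds for all rules obeying $\mathcal F$ if and only if $\mathcal F$ contains a tournament and an acyclic pattern.

*Proof.* For sufficiency, extend the patterns to a common size and apply Theorem 4.3.1.

If $\mathcal F$ contains no tournament, then majority voting with $N$ odd obeys it. Conditional on any bounded number of votes, each strict outcome has probability tending to $1/2$ as $N\to\infty$. Both conclusions therefore fail.

If $\mathcal F$ contains no acyclic pattern, take $N$ even. Put $s(x)=x_1$ when $x_1$ agrees with the majority of the other votes, and $s(x)=0$ otherwise. Individual 1 shares every strict social preference, so every outcome is acyclic and the rule obeys $\mathcal F$. Conditional on $x_1$ and any bounded number of other votes, the outcomes $x_1$ and $0$ each have probability tending to $1/2$. The determining conclusion therefore fails. ∎

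Both counterexamples are neutral, monotone and satisfy Unanimity. Adding those assumptions would therefore leave the classification unchanged.

**Proposition 4.4.2.** For all large $h$, there is a neutral, tie-free rule satisfying Unanimity that omits a tournament on $h$ alternatives, and whose comparison function differs with probability at least $1/4$ from every function of at most $h/64$ votes.

The proof is in Appendix A. It shows that, for fixed $\varepsilon<1/4$, the junta size in Theorem 4.3.1(a) is optimal up to a factor $O(\log h)$. The following examples explain the form of the other conclusions.

**Example 4.4.3 (Size of decisive coalitions).** If $N$ is odd and $(h!)^N<2^H$, then majority voting omits a tournament, by counting [10]. Its smallest decisive coalition has $(N+1)/2$ members. Hence the bound $h-2$ in Theorem 4.1.1 cannot be reduced below order $h/\log h$.

**Example 4.4.4 (Power need not vanish).** Let society follow unanimous preferences and be indifferent otherwise. This rule omits the two three-alternative patterns displayed in Example 3.2.3. For $N\ge2$, every individual has Banzhaf power $2^{2-N}$. Thus the decay in Theorem 4.2.4 cannot be faster than exponential.

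**Example 4.4.5 (A subset of alternatives is necessary).** Split the alternatives into two halves. Use a dictator within each half, and majority voting with $N$ odd between them. Every outcome is a tournament whose alternatives split into two transitive parts.

At most $2^h\,h!\,2^{h^2/4}$ tournaments on $[h]$ have this form, so some tournament is omitted when $h$ is large. Yet as $N\to\infty$, no bounded junta determines the comparisons between the halves, or has a veto on them.

**Example 4.4.6 (Exact decisiveness needs neutrality).** Fix $Q\ge1$ and take $N=2Q3^m$. For $a<b$, let $b$ win if at least $Q3^{b-a}$ individuals prefer it, and let $a$ win otherwise. No group of at most $Q$ individuals can force any comparison.

For $a<b<c$, anyone who prefers $c$ to $a$ prefers $c$ to $b$ or $b$ to $a$. Since $3^{b-a}+3^{c-b}\le3^{c-a}$, the relation "$a<b$ and $a\succ b$" is a partial order. Any $h$ alternatives contain a chain or antichain of size at least $\sqrt h$, and either is a transitive subtournament.

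Some tournaments have no transitive subtournament larger than $2\log_2h+1$ [11]. Hence one fixed tournament is omitted for all $Q$ and all large $m$.

## 5 Conclusion

Under Unrestricted Domain and IIA, the concentration of power found by Arrow is not special to cycles. For neutral, tie-free rules, any missing tournament gives a small decisive coalition on strict profiles. For general rules with enough alternatives, a missing tournament gives an approximate veto to a bounded junta on a large subset. If an acyclic pattern is also missing, a junta of nearly linear size in the number of alternatives of the patterns approximately determines the comparisons there.

Three quantitative questions remain open. There are logarithmic gaps between our upper and lower bounds for decisive coalitions and for determining juntas. Our bound on the size of the veto junta comes from a regularity argument, and we do not know whether a polynomial bound holds. Finally, our values of $1/\delta$ and $m_0$ are very large, and their true orders are unknown.

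## Appendix A. Proofs and Supplementary Results

*Proof of Lemma 4.2.3.* We use induction on $n$. The claim is immediate if $n=0$ or $P=\emptyset$.

Split $P$ by its last coordinate into two subsets of $\{\pm1\}^{n-1}$, with densities $\beta'\ge\beta''$. Let $E'$ and $E''$ be the events that the respective subsets shatter $I\cap[n-1]$. If $n\notin I$, either event implies that $P$ shatters $I$. If $n\in I$, their intersection implies it. Since $t\le1/2$,
$$\begin{aligned}
\Pr[P\text{ shatters }I]&\ge(1-t)\Pr[E'\cup E'']+t\Pr[E'\cap E'']\\
&=(1-t)(\Pr[E']+\Pr[E''])-(1-2t)\Pr[E'\cap E'']\\
&\ge(1-t)\Pr[E']+t\Pr[E'']\\
&\ge(1-t)(\beta')^\theta+t(\beta'')^\theta.
\end{aligned}$$

Since $0<\theta\le1$, the function $y\mapsto((1+y^{1/\theta})/2)^\theta$ is convex on $[0,1]$, being a multiple of the $1/\theta$-norm of $(1,y)$. Its values at $0$ and $1$ are $1-t$ and $1$. It is therefore at most $1-t+ty$.

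Substitute $y=(\beta''/\beta')^\theta$ and multiply by $(\beta')^\theta$. This shows that the last line of the display is at least $((\beta'+\beta'')/2)^\theta=\beta^\theta$. ∎

We next prepare for Lemma 4.3.2. Given a comparison function $s$, let
$$\varphi_J(x)=\big(\Pr[s=v\mid x_J]\big)_{v\in\{1,0,-1\}}\in\mathbb R^3,$$
and let $|\cdot|$ denote the Euclidean norm. The next lemma is the usual energy increment argument for strong regularity; compare [21].

**Lemma A.1.** Let $F:\mathbb N\to\mathbb N$ be non-decreasing with $F(k)\ge k$, and let $\lambda>0$. There is a $K$, independent of $N$, such that every $s$ has a set $J$ with $|J|\le K$ and
$$\mathbb E|\varphi_{J'}-\varphi_J|^2\le\lambda^2\qquad\text{whenever }J'\supseteq J\text{ and }|J'|\le F(|J|).$$

*Proof.* Start with $J=\emptyset$. Whenever some $J'$ violates the conclusion, replace $J$ by $J'$. By orthogonality, each replacement increases $\mathbb E|\varphi_J|^2$ by more than $\lambda^2$. This quantity lies in $[0,1]$, so there are at most $\lambda^{-2}$ replacements. Iterating $F$ that many times bounds $|J|$. ∎

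**Lemma A.2.** For all $k$ and $\ell$ there is an $M$ with the following property. Suppose each pair $e$ in a set of at least $M$ alternatives has a list $(v_1(e),\dots,v_k(e))$ of distinct individuals. Then there are a set $B$ of $\ell$ alternatives and a set $Z\subseteq[k]$ such that:

1. For $j\in Z$, the individual $v_j(e)$ is the same for all pairs $e\subseteq B$.
2. For every other individual, the pairs in $B$ whose lists contain that individual have an alternative in common.

*Proof.* Apply Theorem 2.3.2 to each $v_j$ in turn. We obtain a set of size $M'$, as large as we wish, with maps $\pi_1,\dots,\pi_k$. Let $Z$ consist of the indices $j$ for which $\pi_j$ is always empty. This gives property 1.

For $j\notin Z$, call $\pi_j(e)$ an *anchor* of the individual $v_j(e)$. Each individual has at most $k$ anchors, and each set is an anchor of at most $k$ individuals.

A *conflict* is the union of two anchors of the same individual, neither containing the other. At most $k^2M'$ conflicts arise from two singletons, and these have size two. There are at most $k^2M'^2$ other conflicts, each of size at least three. The expected number of conflicts contained in a random $\ell$-subset is therefore at most
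$$k^2M'(\ell/M')^2+k^2M'^2(\ell/M')^3,$$
which is less than $1$ for large $M'$. Choose $B$ containing no conflict.

Consider an individual not covered by property 1. Their anchors inside $B$ are non-empty and nested, so they share an alternative. Every pair in $B$ whose list contains this individual contains one of these anchors. This proves property 2. ∎

*Proof of Lemma 4.3.2.*

**Constants.** Let $\mathcal P$ be the law of one individual's $H$ votes on $[h]$. Its marginals are uniform. No vote is a function of the others, since exchanging two adjacent alternatives changes only the vote between them.

Take $d,\gamma,c$ from Theorem 2.3.1 with $\mu=\eta/4$. Decrease them if necessary so that $\gamma\le\eta/8$ and $c\le\mu^H$; the latter covers functions of no coordinates. Put
$$c_0=\eta(\eta/2)^H,\qquad F(k)=Hk+d\,2^{Hk}.$$
Choose $0<\lambda\le\eta/8$ with $H\lambda^2/\gamma^2<c_0$. Let $K$ be given by Lemma A.1, and put $\delta=\frac c2(h!)^{-HK}$. None of these constants depends on $\ell$ or $N$.

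**The choice of $B$, $J$ and $p$.** For each pair $e=\{a<b\}$, apply Lemma A.1 to $s_e=s_{ab}$. Denote the resulting set by $J_e$, and the conditional probability vectors by $\varphi^e$. Listing $J_e$ in increasing order makes $\varphi^e_{J_e}$ a function on $\{\pm1\}^{|J_e|}$. Round its values to a fixed finite $\lambda$-net of the probability vectors.

The number of possible rounded functions is bounded independently of $N$. By Ramsey's theorem, we may pass to a large set of alternatives on which all lists have the same length $k$ and all rounded functions equal one function $\Psi$. Apply Lemma A.2 to this set to obtain $B$ and $Z$.

Let $J$ be the set of individuals in the positions $Z$. Separating those positions from the others, we have
$$\big|\varphi^e_{J_e}(x)-\Psi(x_J,x_{J_e\setminus J})\big|\le\lambda\qquad\text{for all pairs }e\subseteq B\text{ and all }x.\tag{5}$$
Let $p(z)$ be the average of $\Psi(z,\cdot)$. Averaging (5) proves property 1.

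For property 2, suppose that $p_v(z)\ge\eta$ for both $v\in V$ on a set of $z$ of probability at least $\eta$. Let $R$ be any $V$-valued pattern on $h$ alternatives. Relabel the first $h$ members of $B$ as $1,\dots,h$. We show that $R$ occurs there with probability greater than $\delta$.

**A random nested profile.** Let $W=\bigcup_{e\subseteq[h]}J_e$, so that $|W|\le Hk$. Give the members of $W$ the following random nested profile.

- Choose $z\in\{\pm1\}^J$ uniformly. An individual $i\in J$ has no centre, and has $r_i^a=z_i$ for every $a$.
- An individual $i\in W\setminus J$ has as centre an alternative common to all pairs $e\subseteq[h]$ with $i\in J_e$. The signs $r_i^a$ are uniform and independent of all other choices.

Let $y^e\in\{\pm1\}^W$ be the resulting votes on $e$. By (1), each $y^e$ is uniform.

If $i$ has centre $b$, then their votes on the pairs containing $b$ are $r_i^a$ for $a<b$ and $-r_i^a$ for $a>b$. These signs are independent. Consequently, the vectors $y^e_{J_e\setminus J}$ are mutually independent as $e$ varies, and are independent of $z$.

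A random variable in $[0,1]$ with mean at least $\eta$ is at least $\eta/2$ with probability at least $\eta/2$. Hence, with probability at least $c_0$,
$$\Psi_{R_e}\big(z,y^e_{J_e\setminus J}\big)\ge\eta/2\qquad\text{for every pair }e\subseteq[h].\tag{6}$$

**The remaining individuals.** For $y\in\{\pm1\}^W$, let $f_{e,y}$ be the indicator of $s_e(y,\cdot)=R_e$, as a function of the votes outside $W$. Call $y$ *bad for $e$* if either:

- $|\varphi^e_W(y)-\varphi^e_{J_e}(y)|>\gamma$; or
- $|\hat f_{e,y}(S)|>\gamma$ for some $S$ with $0<|S|\le d$.

Fix $e$. Form $W'$ by adding to $W$ one such set $S$ for each $y$ of the second kind. Then $|W'|\le F(k)$. Orthogonality and Lemma A.1 give
$$\mathbb E|\varphi^e_W-\varphi^e_{J_e}|^2+\mathbb E|\varphi^e_{W'}-\varphi^e_W|^2=\mathbb E|\varphi^e_{W'}-\varphi^e_{J_e}|^2\le\lambda^2.$$
Conditional on a bad $y$, one of the two terms on the left exceeds $\gamma^2$. For the second kind, this follows from Parseval's identity. Thus a uniform $y$ is bad for $e$ with probability at most $\lambda^2/\gamma^2$.

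Since $H\lambda^2/\gamma^2<c_0$, there is a nested profile satisfying (6) in which no $y^e$ is bad for $e$. Fix it. By (5) and (6), each $f_{e,y^e}$ has mean at least
$$\eta/2-\lambda-\gamma\ge\eta/4.$$
Its Fourier coefficients of degrees $1$ to $d$ have absolute value at most $\gamma$.

By Theorem 2.3.1, the individuals outside $W$ complete this profile to one producing $R$ with probability at least $c$. The fixed rankings of $[h]$ by $W$ have probability at least $(h!)^{-HK}$. Hence $R$ occurs with probability at least $2\delta$, which proves property 2. ∎

*Proof of Proposition 4.4.2.* Choose $L=2^t$ with $h/32<L\le h/16$. Take $t+1$ individuals with votes $x_0,\dots,x_t$, and $L$ further individuals with votes $y_q$, indexed by $q\in\{\pm1\}^t$. Use the address function
$$s(x,y)=y_{(x_0x_1,\dots,x_0x_t)}.$$
This function is odd and never zero, and the corresponding rule satisfies Unanimity.

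Fix the rankings of $[h]$ by the first $t+1$ individuals. These partition the pairs into graphs $G_q$, according to which individual decides the pair. The social relation orients each $G_q$ acyclically.

An acyclic orientation is determined by its out-degrees. Indeed, the edges on which it differs from another orientation with the same out-degrees would contain a directed cycle. By the inequality of arithmetic and geometric means, the number of outcomes is at most
$$(h!)^{t+1}\prod_{a=1}^h\prod_q(1+\deg_{G_q}a)\le(h!)^{t+1}(1+h/L)^{Lh}\le2^{O(h\log^2h)}\,17^{h^2/16}.$$
The last step uses the fact that $L\log(1+h/L)$ increases with $L$. Since $17^{1/16}<2^{0.26}$, the count is less than $2^H$ for large $h$. Some tournament is therefore not produced, and by neutrality it is omitted.

A function of at most $h/64$ votes ignores at least half of the $y_q$. With probability at least $1/2$ the deciding vote is one of these, and the function then errs with probability at least $1/2$. ∎
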